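# A Cube Law for the Perturbations That Generalized Descent Can Ignore

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Griewank's continuous search trajectories, in a fixed dimension $n\ge2$, on a smooth function plus a perturbation of amplitude $\delta$ and slope $G\ge\delta$. Over a bounded length above the target level, and for initial states with a bounded density, every such perturbation changes the trajectory by $O((\delta G^3)^{1/4})$ in probability. The exponent 3 is optimal. For each $a<3$ and given parameters of the method, any spherical shell above the target level supports smooth perturbations with $\delta G^a$ arbitrarily small that transmit an arbitrarily small fraction of the trajectories. As an application, we find the exact exponent of the worst-case accuracy of the method on perturbed quadratics, for the natural setting of its parameters.

**Key Words:** Global optimization, generalized descent, oscillatory perturbations, velocity averaging, channeling.

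## 1. Introduction

Griewank (Ref. 1) proposed to search for the global minimum of $f:\mathbb R^n\to\mathbb R$ along the solutions of

$$x''=-e\,(I-x'x'^T)\nabla f(x)/[f(x)-c],\qquad |x'|=1, \tag{1}$$

where $c$ is a target level and $e>0$ a sensitivity. The method was designed for objectives $f=u+v$, with $u$ well behaved and $v$ small but oscillatory. Its purpose is to follow $u$ and disregard $v$ while $f$ is well above $c$.

The convergence theorem of Ref. 1 covers homogeneous and separable functions. For a general perturbation, Griewank was led to an integral of $\nabla v$ along the trajectory, which he expected to be negligible unless $v$ and the trajectory are specially correlated. However, the trajectory is itself generated by $\nabla v$. So the question is how rough $v$ must be before it can create such a correlation for most trajectories.

We measure roughness by the *amplitude* $\delta$ and the *slope* $G$:

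$$|v|\le\delta,\qquad |\nabla v|\le G,\qquad 0<\delta\le G. \tag{2}$$

Steepest descent can be stopped by perturbations of bounded slope and arbitrarily small amplitude. For (1), the decisive quantity turns out to be $\delta G^3$. With $n\ge2$ fixed and $u$ smooth, we prove the following.

(i) If $\delta G^3$ is small, then for every $v$ satisfying (2), most trajectories stay close to those of $u$. This holds over any fixed length on which the latter stay above the target level (Theorem 3.1).

(ii) This is false for $\delta G^a$ with any $a<3$, and the failure is almost total. For given $e$ and $c$, a perturbation that is arbitrarily small in any prescribed Hölder norm of exponent below $3/4$ can make a shell around the target set nearly opaque (Theorem 5.1).

(iii) Let $u$ be a positive-definite quadratic form, $e=1/2$, $c=0$, $\delta=1$. Most trajectories started inward come within $O(G^{3/5})$ of the minimizer of $u$, and $3/5$ cannot be lowered (Theorem 6.1). For steepest descent, the corresponding distance can be of order $G$.

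**Relation to Earlier Work.** Equation (1) is the isokinetic dynamics of statistical mechanics (Ref. 2). Closely related dynamics have reappeared in optimization as energy-conserving descent (Ref. 3), whose hitting times were recently studied in one dimension (Ref. 4). For suitably mixing random forces, Kesten and Papanicolaou (Ref. 5) showed that the velocity of a particle diffuses. Our perturbations are worst-case, and only the initial state is random.

The proof of (i) starts from the gain of half a derivative in velocity averages (Ref. 6). When a force term is present, the classical gain is only a quarter of a derivative (Ref. 7), which suggests the stronger requirement that $\delta G^4$ be small. Champagnat and Jabin (Ref. 8) integrated oscillations along trajectories to prove well-posedness for bounded forces in $H^{3/4}$. In our problem, the force has no uniform bound. We also use an identity familiar from nonlinear Young integration (Ref. 9).

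The construction for (ii) borrows three physical ideas: channeling in bent crystals (Ref. 10), accelerator modes of kicked systems (Ref. 11), and the quadratic invariant of a periodic lens system (Ref. 12). Angel, Burdzy, and Sheffield (Ref. 13) built microstructures with prescribed scattering from perfect mirrors, whereas we may use only a vanishing contrast.

Our negative results concern the trajectories (1), not oracle complexity. For convex $u$, sampling methods can tolerate a sufficiently small amplitude regardless of the slope (Ref. 14).

## 2. Defining Equation and Its Invariants

With the *index* $N=(f-c)^{-e}$, Eq. (1) becomes the ray equation

$$(Nx')'=\nabla N,\qquad |x'|=1. \tag{3}$$

A *state* is a pair $z=(x,\theta)$ with $|\theta|=1$, and its *reversal* is $(x,-\theta)$. We write $\varphi_t$ for the flow and use three standard facts.

(P1) A reversed trajectory is a trajectory. Multiplying $N$ by a constant does not change the trajectories, and (3) is covariant under similarities of $\mathbb R^n$.

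(P2) The flow preserves $d\mu=N^{n-1}dx\,d\theta$. Indeed, the field $(I-\theta\theta^T)\nabla\log N$ has divergence $-(n-1)\theta\cdot\nabla\log N$ on the unit sphere.

(P3) On a hypersurface with unit normal $\nu$, define the *flux* $d\Phi=N^{n-1}|\theta\cdot\nu|\,dS\,d\theta$. The map $(z,t)\mapsto\varphi_tz$ locally carries $d\Phi\,dt$ to $d\mu$. Hence passage from one hypersurface to another preserves flux.

Trajectories tangent to a given sphere form a null set, which we discard. The letter $C$ denotes constants that may change from line to line and may depend on $n$.

## 3. Persistence of the Trajectories

**Theorem 3.1.** *Persistence.* Let $u$ be smooth and $u>c$ on an open set $\mathcal O$. Let the initial state have a bounded density supported in a compact set, from which all trajectories $\bar x$ of $u$ stay in $\mathcal O$ for $0\le t\le T$. Then there is a constant $C$ such that, for every $v\in C^2(\mathcal O)$ satisfying (2), the trajectory $x$ of $u+v$ from the same state satisfies

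$$\mathbb E\min\Big\{1,\ \sup_{t\le T}\big(|x-\bar x|+|x'-\bar x'|\big)\Big\}\le C(\delta G^3)^{1/4}. \tag{4}$$

The minimum is taken to be 1 if $x$ is not defined on all of $[0,T]$.

**Comments on Theorem 3.1.** The constant does not depend on $\nabla^2v$ or on the number of local minima. The slope may tend to infinity as $o(\delta^{-1/3})$. The proof rests on the next lemma, in which $\|\cdot\|$ denotes the $L^2$ norm.

**Lemma 3.1.** Let $K\ge1$ and $0<\varepsilon,\tau\le1$. Let $\varrho$ be a probability measure on $\mathbb R^n$ with $\varrho\{p:|\omega\cdot p|\le s\}\le Ks$ for all unit vectors $\omega$ and all $s>0$. Let $w\in C_c^2(\mathbb R^n)$ satisfy

$$\|w\|\le K\varepsilon\tau^{3/2},\qquad \|\nabla w\|\le K\varepsilon\tau^{-1/2}.$$

Let $x$ be a random $C^2$ curve on $[0,T+1]$, with $|x''|$ bounded by some deterministic number, and put $I(t)=\int_0^t\nabla w(x(s))\,ds$. Suppose that

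(a) for each $t$, the law of $(x(t),x'(t))$ is at most $K\,dx\,d\varrho$;

(b) $|x'(t)-x'(s)|\le K\big(|I(t)-I(s)|+\sqrt{\tau|t-s|}\big)$ whenever $|t-s|\le\tau$.

Then $\mathbb E\sup_{t\le T}|I(t)|\le C\varepsilon$, where $C$ depends only on $K$ and $T$.

**Proof.** *Step 1: Straight lines.* Put $k_j=2^j\tau^{-2}$ and write $\nabla w=\sum_{j\ge0}F_j$. Here $F_0$ carries the frequencies $|\xi|\le k_0$, and $F_j$ carries $k_{j-1}<|\xi|\le k_j$. The two bounds on $w$ give, for $j=0$ and $j\ge1$ respectively,

$$\int|\hat F_j|^2|\xi|^{-1}d\xi\le C\varepsilon^2/(\tau k_j).$$

Fix $j$, write $k=k_j$, and let $\Gamma(t,x,p)=\int_0^tF_j(x+sp)\,ds$. The assumption on $\varrho$ gives

$$\int\min\{t^2,4|\xi\cdot p|^{-2}\}\,d\varrho\le4Kt/|\xi|.$$

By Plancherel's theorem, $\iint|\Gamma|^2dx\,d\varrho\le C\varepsilon^2t/(\tau k)$. The same bound holds for

$$\Gamma^*(t,x,p)=\sup_{|y|\le1/k}\big(|\Gamma(t,x+y,p)|+k^{-1}|D_x\Gamma(t,x+y,p)|\big).$$

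To see this, sum the Taylor series in $y$, using $\|D_x^l\Gamma\|\le k^l\|\Gamma\|$.

*Step 2: Nearly straight arcs.* For $J=[t_0,t_0+h]$, define

$$[g]_J=|g(t_0+h)-g(t_0)|+\Big(h^{-1}\int_J|g(t)-g(t_0)|^2dt\Big)^{1/2}.$$

For any partition of $J$ into intervals $J'$, the triangle inequality gives $[g]_J\le2\sum[g]_{J'}$.

Call $J$ *straight* if $h[x']_J\le1/k$. Put $(x_0,p_0)=(x(t_0),x'(t_0))$ and $y(t)=x(t_0+t)-x_0-tp_0$. On a straight interval, $|y|\le1/k$. Define $I_j$ like $I$, with $F_j$ in place of $\nabla w$. Then

$$I_j(t_0+t)-I_j(t_0)=\Gamma(t,x_0+y(t),p_0)-\int_0^tD_x\Gamma(s,x_0+y(s),p_0)\,y'(s)\,ds.$$

By the Cauchy–Schwarz inequality, on a straight interval,

$$[I_j]_J\le X_J:=\Gamma^*(h,x_0,p_0)+3\Big(h^{-1}\int_0^h\Gamma^*(t,x_0,p_0)^2dt\Big)^{1/2}.$$

The variable $X_J$ is defined whether or not $J$ is straight. By (a) and Step 1,

$$(\mathbb EX_J^2)^{1/2}\le C\varepsilon\tau\,2^{-j/2}(h/\tau)^{1/2}. \tag{5}$$

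*Step 3: Bisection.* Let $\Lambda$ be the least number such that $\mathbb E[x']_J\le\Lambda\sqrt{\tau|J|}$ for all $J$ with $|J|\le\tau$. It is finite because $x''$ is bounded. By Markov's inequality and $\min\{1,s\}^{1/2}\le s^{2/5}$,

$$\mathbb P(J\text{ is not straight})^{1/2}\le\big(2^j\Lambda(|J|/\tau)^{3/2}\big)^{2/5}. \tag{6}$$

Given $J$ with $|J|\le\tau$, bisect it repeatedly, stopping at each straight interval. This terminates. A piece of generation $l\ge1$ is used only if its parent is not straight. Therefore (5), (6), and the Cauchy–Schwarz inequality give

$$\mathbb E[I_j]_J\le C\varepsilon\sqrt{\tau|J|}\;2^{-j/2}\Big(1+\sum_{l\ge1}2^{l/2}\big(2^j\Lambda2^{-3l/2}\big)^{2/5}\Big).$$

The right side is at most $C\varepsilon\sqrt{\tau|J|}\,2^{-j/10}(1+\Lambda^{2/5})$. By (a), $\sum_jI_j$ converges to $I$ in mean, uniformly in $t$. Hence

$$\mathbb E[I]_J\le C\varepsilon(1+\Lambda^{2/5})\sqrt{\tau|J|}. \tag{7}$$

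*Step 4: Conclusion.* By (b) and (7), $\Lambda\le C(1+\Lambda^{2/5})$, so $\Lambda\le C$. Summing (7) over consecutive intervals of length $\tau$ bounds the expected maximum of $|I|$ at the multiples of $\tau$ by $C\varepsilon$. Between these points, $I$ varies by at most

$$\Big(\tau\int_0^{T+1}|\nabla w(x(t))|^2dt\Big)^{1/2},$$

whose expectation is at most $C\varepsilon$ by (a). ∎

**Proof of Theorem 3.1.** Put

$$\varepsilon=(\delta G^3)^{1/4},\qquad\tau=(\delta/G)^{1/2},$$

so that $\delta=\varepsilon\tau^{3/2}$ and $G=\varepsilon\tau^{-1/2}$. We may assume that $\varepsilon$ is small. Choose a cutoff $\chi_0\in C_c^\infty(\mathcal O)$ that equals 1 on a neighborhood of all the arcs $\bar x([0,T])$, and set

$$U=-e\chi_0\log(u-c),\qquad w=\chi_0\big[(1+v/(u-c))^{-e}-1\big].$$

Then $|w|\le C\delta$ and $|\nabla w|\le CG$. On that neighborhood, the true index equals $(1+w)\exp U$.

Let $x$ be the trajectory of the latter index on $\mathbb R^n$. It exists for all $t$, and (3) reads

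$$((1+w)x')'=\nabla w+(1+w)(I-x'x'^T)\nabla U. \tag{8}$$

Take $\varrho$ uniform on the unit sphere, which is admissible since $n\ge2$. Condition (a) follows from (P2). Condition (b) follows by integrating (8), because

$$|w(x(t))-w(x(s))|\le C\min\{\delta,G|t-s|\}\le C\sqrt{\tau|t-s|}.$$

Gronwall's inequality applied to the integrated form of (8) gives

$$\sup_{t\le T}(|x-\bar x|+|x'-\bar x'|)\le C\Big(\delta+\sup_{t\le T}|I(t)|\Big).$$

When the right side is below a fixed constant, $x$ stays where $\chi_0=1$ and is the true trajectory. Lemma 3.1 and Markov's inequality now give (4). ∎

**Extension to the Heavy Ball.** The bound (4) also holds for $x''+\nu x'=-\nabla f(x)$ with constant friction $\nu\ge0$ (Ref. 15), when the initial position and velocity have a bounded, compactly supported density. After cutting off $u$ and $v$, the energy bounds the speed, and phase volume contracts by the factor $\exp(-n\nu t)$. Thus Lemma 3.1 applies with $w=\chi_0v$ and $\varrho$ uniform on a ball.

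## 4. Construction of a Diffuser

We now construct a perturbation with $\delta G^3$ bounded that steers rays through angles of order one. It consists of thin sheets of cylindrical lenses, each tuned to a narrow range of directions. A captured ray is refocused by its own sheets and hardly notices the others. Bending the whole array then bends the ray.

Write $x=(s,y)\in\mathbb R\times\mathbb R^m$, with $m=n-1$, and let a dot denote $d/ds$. For $N^2=N_0^2+2V$, a ray that advances in $s$ satisfies

$$\dot y=p/h,\qquad\dot p=(N_0\nabla_yN_0+\nabla_yV)/h,\qquad h=\sqrt{N_0^2+2V-|p|^2}, \tag{9}$$

where $p=Ny'$. Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. Let $\psi$ be smooth, with period $R$ and mean zero, and with

$$\psi(\phi)=\phi^2/2\qquad\text{for }|\phi|\le R/4.$$

The constant $R$ will be chosen later.

After scaling, passage through one sheet will be governed, for $0\le\sigma\le1$, by

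$$\begin{aligned}dY/d\sigma&=\eta MP+\eta^2\chi(\sigma)\psi(\phi)\,b_1+O(\eta^3),\\ dP/d\sigma&=\eta b_0-(\kappa_0+\eta^2\kappa_1\cdot P)\,\chi(\sigma)\psi'(\phi)\,\mathbf e_i+O(\eta^3),\end{aligned} \tag{10}$$

where $\phi=Y_i+Q\sigma+\phi_0$. The coefficients $M,b_0,b_1,\kappa_0,\kappa_1$ are constant in $\sigma$ and are bounded in $C^2$ as functions of a parameter $\lambda$. The numbers $Q,\phi_0$ do not depend on $\lambda$.

In (10) and in Lemma 4.1, the $O$-bounds include first derivatives with respect to $(Y,P,\lambda)$. They are uniform on bounded sets and uniform in $Q,\phi_0$. The *free system* is $dY/d\sigma=\eta MP$, $dP/d\sigma=\eta b_0$.

**Lemma 4.1.** *Detuned Sheets.* Let $0<\zeta<1$ and $|Q|\ge\eta^{-\zeta}/2$. For $\eta\le\eta_0(\zeta)$, the time-one maps of (10) and of the free system differ by

$$O(\eta^3+\eta^2/|Q|), \tag{11}$$

with a constant independent of $\zeta$.

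**Proof.** Let $(Y^0,P^0)$ be the free solution with the given initial values, and put

$$\Omega=Q+\eta(MP(0))_i,\qquad\vartheta(\sigma)=Y_i(0)+\phi_0+\Omega\sigma.$$

If $\tilde\chi$ is smooth, and $\tilde\psi$ is smooth and periodic with mean zero, then integration by parts gives

$$\int_0^\sigma\tilde\chi\,\tilde\psi(\vartheta)=O(1/|Q|). \tag{12}$$

If $\tilde\chi$ has compact support in $(0,1)$, the integral over $[0,1]$ is $O(|Q|^{-l})$ for every $l$. Differentiation with respect to the initial values or $\lambda$ produces integrals of the same kind.

Define

$$g_1=\int_0^\sigma\chi\psi'(\vartheta),\qquad g_2=\int_0^\sigma g_1,\qquad g_3=\int_0^\sigma\chi\psi''(\vartheta)\,g_2.$$

All three are $O(1/|Q|)$. Consider the approximate solution

$$\tilde Y=Y^0-\eta\kappa_0g_2M\mathbf e_i,\qquad\tilde P=P^0-\kappa_0g_1\mathbf e_i+\eta\kappa_0^2M_{ii}g_3\mathbf e_i.$$

Along it,

$$\phi=\vartheta+\tfrac12\eta^2\sigma^2(Mb_0)_i-\eta\kappa_0M_{ii}g_2,\qquad\tilde P=P(0)+O(\eta+1/|Q|).$$

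Insert this into the integrated form of (10), expanding $\psi'(\phi)$ to first order about $\vartheta$. The terms in $g_1$ and $g_3$ of the second equation cancel, as does the term in $g_2$ of the first. Every remaining term is either of size (11) or is $\eta^2$ times an integral (12).

Apart from its $O(\eta^3)$ terms, the vector field in (10) is bounded in $C^2$ with respect to $(Y,P,\lambda)$, uniformly in $Q$. Gronwall's inequality, applied to the equation and to its first variation, shows that the true solution differs from $(\tilde Y,\tilde P)$ by (11).

It remains to prove that $g_1(1),g_2(1),g_3(1)$ are $O(|Q|^{-l})$ for every $l$, since they are then $O(\eta^3)$ for small $\eta$. This is clear for $g_1(1)$ and for $g_2(1)=\int_0^1(1-\sigma)\chi\psi'(\vartheta)$. Let $\psi_r$ be the periodic $r$th antiderivative of $\psi$ with mean zero. Repeated integration by parts gives

$$g_2=\sum_{r<l}(-1)^r(r+1)\,\Omega^{-r-2}\chi^{(r)}\psi_{r+1}(\vartheta)+O(|Q|^{-l}).$$

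Up to $O(|Q|^{-l})$, therefore, $g_3(1)$ is a linear combination of the products

$$\Big(\int_0^1\chi\chi^{(r)}\Big)\Big(\int_0^R\psi''\psi_{r+1}\Big).$$

The first factor vanishes for odd $r$, and the second vanishes for even $r$. ∎

**Lemma 4.2.** *Diffuser.* There are positive constants $s_0\le1/2$, $\rho$, $c_0$, $C$, depending only on $n$, with the following property. For $0<\zeta<1$ and $\eta\le\eta_0(\zeta)$, there is a random smooth function $V$, supported in $\{0<s<s_0,\ |y|<1/2\}$, with

$$|V|\le C\eta^3,\qquad|\nabla V|\le C/\eta. \tag{13}$$

Let $N_0$ be within $\rho$ of 1 in $C^5$ on the unit ball, and let $B_\rho\subset\mathbb R^{2m}$ be the ball of radius $\rho$. Consider the solution of (9) from any given $(y,\dot y)(0)\in B_\rho$. For every Borel set $E\subset B_\rho$,

$$\mathbb P\big\{|y|<1/2\text{ on }[0,s_0],\ (y,\dot y)(s_0)\in E\big\}\ge c_0\,\eta^{m\zeta}|E|. \tag{14}$$

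**Comments on Lemma 4.2.** Nothing is claimed about the rays that are not captured. The lower bound holds for arbitrary Borel sets, which is essential in Section 5.

**Proof.** *Step 1: The perturbation.* Put $\tau=\eta^2$ and $\Delta=\eta^{1-\zeta}$, and let

$$\gamma(s)=\gamma_0+s\gamma_1+s^2\lambda_1+s^3\lambda_2.$$

Take $\gamma_0$, $\gamma_1$, and $\lambda=(\lambda_1,\lambda_2)$ independent and uniform on $[0,R\tau^2]^m$, $[-\Delta,\Delta]^m$, and the unit ball of $\mathbb R^{2m}$, respectively.

To each pair $(i,j)$, with $1\le i\le m$ and $|j|\le\lceil1/\Delta\rceil$, assign an interval $[s_{ij},s_{ij}+\eta^3]$, placing these intervals consecutively from 0. Their total length is $O(\eta^\zeta\tau)<\tau$. Repeat this pattern in every complete period $[k\tau,(k+1)\tau]\subset[0,s_0]$. On the sheet that begins at $s_*=k\tau+s_{ij}$, define

$$V=-\eta^3\chi\Big(\frac{s-s_*}{\eta^3}\Big)\,\psi\Big(\frac{y_i-\gamma_i(s)-j\Delta(s-s_*)}{\tau^2}\Big). \tag{15}$$

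Put $V=0$ off the sheets. Finally, multiply by a fixed cutoff supported in $|y|<1/2$ and equal to 1 for $|y|\le1/4$. The sheets do not overlap, so (13) holds.

*Step 2: Capture.* Call the ray *captured* if, for each $i$, there are an integer $j_i$ and numbers $\alpha_i,\beta_i$ such that

$$\beta_i\in R\tau\mathbb Z,\qquad|\beta_i-j_i\Delta|\le\eta,\qquad|\dot y_i(0)-\gamma_{1,i}-\beta_i|\le\tau,$$

$$\alpha_i+s_{ij_i}\beta_i\in R\tau^2\mathbb Z,\qquad|y_i(0)-\gamma_{0,i}-\alpha_i|\le\tau^2.$$

The range of $\dot y_i(0)-\gamma_{1,i}$ contains an interval $[j\Delta-2\eta,j\Delta+2\eta]$, and hence at least $\eta/(R\tau)$ admissible values of $\beta_i$. So the first line holds with probability at least $\eta^\zeta/R$. Given the first line, the second holds with probability $2/R$. Capture therefore has probability at least $(2\eta^\zeta/R^2)^m$, and it is independent of $\lambda$.

Fix $\gamma_0,\gamma_1$ for which the ray is captured. Define the reference curve and its momentum by

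$$\xi=\gamma+\alpha+s\beta,\qquad p_\xi=N_0(s,\xi)\,\dot\xi/\sqrt{1+|\dot\xi|^2},$$

and substitute

$$y=\xi+\tau^2Y,\qquad p=p_\xi+\tau P,\qquad s=s_*+\eta^3\sigma.$$

The initial value of $Z=(Y,P)$ is independent of $\lambda$ and is bounded independently of $R$. The argument of $\psi$ in (15) becomes $Y_i+Q\sigma+\phi_0$, where

$$Q=(\beta_i-j\Delta)/\eta,\qquad\phi_0=(\alpha_i+s_*\beta_i)/\tau^2.$$

For the *tuned* sheets $j=j_i$, we have $|Q|\le1$ and $\phi_0\in R\mathbb Z$ in every period. For the other sheets, $|Q|\ge\frac12|j-j_i|\eta^{-\zeta}$.

Taylor expansion of (9) about $(y,p,V)=(\xi,p_\xi,0)$ gives (10). With $h_0=N_0/\sqrt{1+|\dot\xi|^2}$, the leading coefficients are

$$M=(I+\dot\xi\dot\xi^T)/h_0,\qquad\kappa_0=1/h_0,\qquad b_0=N_0\nabla_yN_0/h_0-\dot p_\xi.$$

The coefficient $b_1$ comes from $\partial(p/h)/\partial V$, and $\kappa_1$ from $\partial(1/h)/\partial p$. We freeze $\kappa_0$ at the beginning of the sheet and the other coefficients at the beginning of the period. The errors from doing so are $O(\eta^3)$ in (10).

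*Step 3: One period.* Suppose that $|Y_i|\le R/4-1$ in the tuned sheets, so that $\psi'(\phi)=Y_i+Q\sigma$ there. Compare the ray with the *model system* that is free outside the $m$ tuned sheets and, inside them, is

$$dY/d\sigma=\eta MP,\qquad dP/d\sigma=\eta b_0-\kappa_0\chi(\sigma)(Y_i+Q\sigma)\mathbf e_i.$$

In the model, all coefficients are frozen at the beginning of the period.

The tuned sheets and the final free stretch each cause an error $O(\eta^2)$. By Lemma 4.1, the errors from the detuned sheets sum to

$$O\big(\eta^{2+\zeta}\log(1/\eta)\big)=O(\eta^2).$$

There are at most $1/\eta$ detuned sheets, and the free map across each is the identity plus $O(\eta)$. Thus composition amplifies these errors only by a bounded factor. For $Z_k=Z(k\tau)$, we obtain

$$Z_{k+1}=A(k\tau)Z_k+d(k\tau)+O(\tau), \tag{16}$$

where the remainder is $O(\tau)$ also after one differentiation in $(Z_k,\lambda)$.

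Here $Z\mapsto AZ+d$ is the period map of the model. The matrix $A$ is symplectic, because the model is Hamiltonian. Both $A$ and $d$ are bounded and Lipschitz in $(s,\lambda)$, with constants independent of $\eta$ and $R$.

*Step 4: Stability.* First let $M=I$, $\kappa_0=1$, and $\eta\to0$. Then $A$ acts separately on each pair $(Y_i,P_i)$, as the kick $P_i\mapsto P_i-Y_i$ between two shears of total length one. Up to conjugation by a shear of length at most one, this map is

$$(Y_i,P_i)\mapsto(P_i,P_i-Y_i).$$

It does not have 1 as an eigenvalue. For the symplectic form $\omega(Z,\tilde Z)=P\cdot\tilde Y-Y\cdot\tilde P$, its contribution to $\omega(Z,AZ)$ is $P_i^2-Y_iP_i+Y_i^2$, which is positive definite.

These properties persist when $\rho,s_0,\eta$ are below a constant depending only on $n$. Hence

$$|Z|_s=\omega(Z,A(s)Z)^{1/2}$$

is a norm, uniformly equivalent to the Euclidean norm and Lipschitz in $s$. Since $A(s)$ is symplectic, it preserves this norm. The fixed point $Z^*(s)=(I-A(s))^{-1}d(s)$ is bounded and Lipschitz in $s$.

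Put $E_k=|Z_k-Z^*(k\tau)|_{k\tau}$. Then $E_0\le C_0$, with $C_0$ independent of $R$. Choose $R$ so large that $E_k\le C_0+1$ forces $|Y|\le R/4-2$ throughout the next period of the model. For small $\eta$, the comparison in Step 3 is then valid in that period, and (16) gives

$$E_{k+1}\le E_k+C_R\tau.$$

Now choose $s_0\le1/C_R$, also small enough that $|\xi|\le1/8$ on $[0,s_0]$ when $\rho$ is small. By induction, $Z_k$ stays bounded up to $s_0$. None of these choices depends on $\zeta$.

*Step 5: The exit distribution.* Differentiating (16) with respect to $\lambda$ gives

$$|\partial_\lambda Z_{k+1}|_{(k+1)\tau}\le(1+C\tau)|\partial_\lambda Z_k|_{k\tau}+C,$$

so that $|\partial_\lambda Z_k|\le C/\tau$. Since $(y,p)=(\xi,p_\xi)+(\tau^2Y,\tau P)$, the map $F(\lambda)=(y,\dot y)(s_0)$ is Lipschitz, uniformly in $\eta$. Moreover, uniformly in $\lambda$,

$$F(\lambda)=\big(y(0)+s_0\dot y(0),\ \dot y(0)\big)+\big(s_0^2\lambda_1+s_0^3\lambda_2,\ 2s_0\lambda_1+3s_0^2\lambda_2\big)+O(\tau).$$

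The linear map of $\lambda$ displayed here is invertible. If $\rho$ is small in terms of $s_0$, Brouwer's degree shows that the image of the unit ball under $F$ contains $B_\rho$. Thus $E=F(F^{-1}E)$, and the Lipschitz bound gives $|E|\le C|F^{-1}E|$. Together with the capture probability, this proves (14). ∎

## 5. Opaque Shells

Let $\Sigma=\{r_1\le|x|\le r_2\}$, with $0<r_1<r_2$. An inward state on the outer sphere is *transmitted* if its trajectory reaches the inner sphere before returning to the outer one.

**Theorem 5.1.** *Opacity.* Fix $e>0$ and $c$. Let $u$ be smooth and $u>c$ on a neighborhood of $\Sigma$, and let $0<a<3$ and $q>0$. For every sufficiently small $\delta$, there is a smooth $v$, supported in the interior of $\Sigma$, with

$$|v|\le\delta,\qquad|\nabla v|\le\delta^{-1/a},$$

such that the transmitted states for $u+v$ have flux at most $q$.

**Comments on Theorem 5.1.** Suppose that $u$ is smooth on $\mathbb R^n$, and that the initial state has a bounded density with compact support in $\{u>c,\ |x|>r_2\}$. A trajectory that reaches the inner sphere must pass through a transmitted state. By (P3), the probability that this happens within length $T$ is at most $CTq$.

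Given $a<3$, we may apply the theorem with a larger exponent that is still below 3. Then $\delta G^a\to0$, while almost all the trajectories are blocked. Thus the exponent 3 in Theorem 3.1 is optimal. The Hölder seminorm of $v$ of exponent $\alpha$ is at most $2\delta^{1-\alpha-\alpha/a}$, which can be made arbitrarily small for any $\alpha<3/4$.

The perturbation depends on $e$ and $c$. Finitely many settings can be defeated at once by using disjoint subshells.

We first assemble diffusers into a weak mirror. Put $N_0=(u-c)^{-e}$.

**Lemma 5.1.** For each $q'>0$, there are positive constants $L,c_1,C,D_0$ with the following property. Let $0<\zeta<1$, $\eta\le\eta_0(\zeta)$, and $D\le D_0$. Let $S\subset\Sigma$ be a sphere centered at the origin, and let $x_*\in S$. Denote by $\mathcal Z$ the set of inward states on $S\cap B(x_*,D)$, and by $H$ the part of $B(x_*,2D)$ inside $S$.

If $\mathcal A\subset\mathcal Z$ is a Borel set with $\Phi(\mathcal A)\ge q'\Phi(\mathcal Z)$, then there is $V\in C_c^\infty(H)$ with

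$$|V|\le C\eta^3,\qquad|\nabla V|\le C/(\eta D),$$

and a subset of $\mathcal A$ of flux at least $c_1\eta^{L\zeta}\Phi(\mathcal Z)$, such that the following holds. For the index $(N_0^2+2V)^{1/2}$, every ray from this subset stays in $H$ until it returns to $S$, and the reversal of its return state belongs to $\mathcal A$.

**Proof.** Magnify by $1/D$ about $x_*$, rotate, and divide the index by $N_0(x_*)$. As $D\to0$, the sphere converges smoothly to a hyperplane and the background index converges smoothly to 1, uniformly in $S$ and $x_*$. We identify $\mathcal Z$ with its flat limit and normalize its flux to a probability $\bar\Phi$.

Work first in the limit. Take $z,z'\in\mathcal Z$ with distinct base points. Join $z$ to the reversal of $z'$ by a simple polygonal arc in the half-ball of radius 2, with all turning angles less than $\rho/10$. Such an arc is obtained by approximating a smooth embedded arc. Let $\ell\ge1$ be its number of interior vertices.

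At each interior vertex, place an independent scaled copy of the diffuser, with its origin at the vertex and its axis along the incoming edge. Make the copies so small that their balls are disjoint, lie in the open half-ball, and meet only the adjacent edges.

Each incoming edge has entry data $(0,0)$, and each outgoing edge has exit data in the interior of $B_\rho$. Consequently, a fixed neighborhood of these exit data is carried by straight lines into the entry set $B_\rho$ of the next diffuser. The last such neighborhood is carried diffeomorphically onto a neighborhood of the reversal of $z'$. These statements persist, with uniform neighborhoods and Jacobian bounds, for small $D$.

Applying (14) at each vertex, we find neighborhoods $O\ni z$ and $O'\ni z'$ such that, from every state in $O$ and for every Borel set $E\subset O'$,

$$\mathbb P\{\text{the ray returns through }H,\text{ with reversed state in }E\}\ge c'\eta^{m\ell\zeta}\,\bar\Phi(E). \tag{17}$$

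Here $c'>0$, and $\ell$, $c'$, $O$, $O'$ do not depend on $\zeta$, $\eta$, or $D$.

Choose a compact set of pairs $(z,z')$ with distinct base points whose complement has $\bar\Phi\otimes\bar\Phi$-measure less than $q'^2/2$. Cover it by finitely many rectangles $O_j\times O_j'$ as above, and let $L$ be the largest value of $m\ell$. Select one of these constructions uniformly at random. By (17), the expected normalized flux returned from $\mathcal A$ to the reversal of $\mathcal A$ is at least a constant multiple of

$$\eta^{L\zeta}\sum_j\bar\Phi(\mathcal A\cap O_j)\,\bar\Phi(\mathcal A\cap O_j')\ge\eta^{L\zeta}q'^2/2.$$

Some realization attains at least the expectation. Undoing the scaling gives the bounds on $V$. ∎

**Proof of Theorem 5.1.** Let $S_i$ be the sphere of radius $r_2-3iD$, for $0\le i\le i_*=\lfloor(r_2-r_1)/(3D)\rfloor$. We fill the layers between these spheres one at a time, working inward.

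Let $q_i$ be the flux of the inward states on $S_0$ whose rays reach $S_i$ before returning to $S_0$. Let $\mathcal A_i$ be the set of their first arrival states on $S_i$. This set depends only on the layers already built, and $\Phi(\mathcal A_i)=q_i$ by (P3). If $q_i\le q$, we stop and leave the remaining layers empty.

Suppose that $q_i>q$. Cover $S_i$ by caps of radius $D$ centered at a maximal $D$-separated set. Their total inward flux is bounded, and they split into a bounded number of families in which the balls of radius $2D$ are disjoint.

Choose $q'$, depending only on $q$, $N_0$, and $\Sigma$, so that the caps in which $\mathcal A_i$ has relative flux less than $q'$ carry at most $q/2$ of its flux. Among the other caps, one family has total flux at least $q/C$. Apply Lemma 5.1 in each cap of this family. We obtain a layer that returns a subset of $\mathcal A_i$, of flux at least $c_2\eta^{L\zeta}$, to the reversal of $\mathcal A_i$. The constants $c_2>0$ and $L$ are independent of $i,D,\eta,\zeta$.

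By (P1), a ray returned in this way retraces an incoming arc all the way to $S_0$. It therefore does not reach $S_{i+1}$ before returning to $S_0$, and

$$q_{i+1}\le q_i-c_2\eta^{L\zeta}. \tag{18}$$

Now choose $\zeta\in(0,1)$ with $1+(L+1)\zeta<3/a$, and put $D=\eta^{(L+1)\zeta}$. Then $i_*\eta^{L\zeta}\to\infty$ as $\eta\to0$, whereas $q_0$ is fixed and finite. For small $\eta$, (18) forces $q_i\le q$ for some $i\le i_*$.

Let $V$ be the sum of all the disjointly supported perturbations used, and set

$$v=(N_0^2+2V)^{-1/(2e)}-N_0^{-1/e}.$$

Then $u+v$ has index $(N_0^2+2V)^{1/2}$, and

$$|v|\le C_1\eta^3,\qquad|\nabla v|\le C\eta^{-1-(L+1)\zeta}.$$

Taking $C_1\eta^3=\delta$ completes the proof. ∎

## 6. Attainable Accuracy on Perturbed Quadratics

Let $u$ be a positive-definite quadratic form, and take $e=1/2$ and $c=0$, the setting recommended in Ref. 1. Choose the initial point $x_0$ uniformly in $R_0\le|x|\le2R_0$. Choose the initial direction uniformly among those with $\theta\cdot x_0\le-|x_0|/2$.

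**Theorem 6.1.** *Worst-Case Accuracy.* In this setting, the following statements hold, with $C$ depending only on $u$ and $n$.

(i) Let $G\ge1$, and let $v\in C^2$ satisfy $|v|\le1$ and $|\nabla v|\le G$. For $0<r\le R_0$, the trajectory reaches $|x|\le r$ within length $CR_0$ with probability at least

$$1-C(G^{3/5}/r)^{5/4}.$$

(ii) Let $0<b<3/5$ and $q>0$. For every sufficiently large $G$, there is a smooth $v$ with $|v|\le1$ and $|\nabla v|\le G$ such that, for all $R_0\ge2G^b$, the probability of ever reaching $|x|\le G^b$ is at most $q$.

**Comments on Theorem 6.1.** The probability bounds do not depend on the starting distance. In terms of function values, the level that the method can guarantee has exponent $6/5$ in $G$.

For comparison, take $v=n^{-1}\sum_i\cos(Gx_i)$. Wherever $|\nabla u|<G/n$, each hyperplane $\sin(Gx_i)=\pm1$ can be crossed by steepest descent in one direction only, and these directions alternate. Steepest descent is therefore trapped at a distance of order $G$, at a level of order $G^2$.

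**Proof.** We use the quantity $\mathcal I=N\,x\cdot x'$ from Lemma 3.1 of Ref. 1. By (3), $\mathcal I'=N+x\cdot\nabla N$. This vanishes wherever $v\equiv0$, since $u^{-1/2}$ is homogeneous of degree $-1$.

(i) We may assume that $r\ge C_0G^{3/5}$, with $C_0$ large. Then $|x|N$ lies between two positive constants for $|x|\ge r/4$. For $|x|\ge r$, define

$$g(z)=|x|^{-1}\sup_{|t|\le|x|/4}|\mathcal I(\varphi_tz)-\mathcal I(z)|.$$

The rescaling $f\mapsto r_0^{-2}f(r_0\,\cdot)$ preserves $u$, $\mathcal I$, and $g\,d\mu$. It changes the amplitude to $r_0^{-2}$ and the slope to $G/r_0$. Apply Theorem 3.1, forward and backward with $T=1/2$, to the uniform distribution of states over $1\le|x|\le2$. Since $\mathcal I$ is conserved for $u$, we obtain

$$\int_{r_0\le|x|\le2r_0}g\,d\mu\le C(G^3/r_0^5)^{1/4},\qquad r_0\ge r. \tag{19}$$

Initially, $\mathcal I\le-2\gamma$ for a constant $\gamma>0$. Let $t_1$ be the first time at which $|x|=r$ or $\mathcal I=-\gamma$. Until then, $|x|$ decreases at a rate bounded below, so $t_1\le CR_0$.

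The initial density with respect to $\mu$ is at most $C/R_0$. An arc on which $|x|$ decreases at this rate spends length at most $CR_0$ in the starting shell. By (P2), Fubini's theorem, and (19) summed over dyadic shells,

$$\mathbb E\int_0^{t_1}g(\varphi_tz)\,dt\le C\int_{|x|\ge r}g\,d\mu\le C(G^3/r^5)^{1/4}. \tag{20}$$

By (19), the same bound holds for $\mathbb E\,|x_0|g(z)$.

If $t_1\le|x_0|/4$, then $\mathcal I$ changes by at most $|x_0|g(z)$ on $[0,t_1]$. Otherwise, partition $[0,t_1]$ into intervals $J$ with $|x(t)|/10\le|J|\le|x(t)|/4$ for all $t\in J$. To do so, take successive steps of length $|x|/10$ and merge the last remainder with its predecessor. On each $J$, the change of $\mathcal I$ is at most $2|x(t)|g(\varphi_tz)$ for every $t\in J$, and hence at most $20\int_Jg$.

In both cases,

$$|\mathcal I(\varphi_{t_1}z)-\mathcal I(z)|\le|x_0|g(z)+20\int_0^{t_1}g(\varphi_tz)\,dt.$$

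Stopping before $|x|=r$ requires the left side to be at least $\gamma$. Markov's inequality and (20) prove (i).

(ii) Choose $a<3$ with $b<a/(a+2)$, and put $r=G^b$. Apply Theorem 5.1 to the shell $1\le|x|\le2$, with $\delta=r^{-2}$ and flux bound $\tilde q$, to obtain $\tilde v$. Then $v(x)=r^2\tilde v(x/r)$ satisfies

$$|v|\le1,\qquad|\nabla v|\le r^{1+2/a}\le G.$$

This rescaling preserves flux.

Outside $|x|=2r$, the quantity $\mathcal I$ is conserved. Hence a trajectory that leaves the shell outward never returns, and a trajectory can reach $|x|\le r$ only if its first entry state is transmitted. Before that entry, it spends length at most $CR_0$ in the starting shell. By (P3), the probability of transmission is at most $(C/R_0)\cdot CR_0\cdot\tilde q$. It remains to take $\tilde q$ small. ∎

## 7. Summary and Conclusions

Generalized descent was designed to disregard small oscillatory perturbations. Over bounded lengths above the target level, it does so for most initial states whenever $\delta G^3$ is small, without any assumption on the form of the perturbation. For no smaller exponent is this true: a perturbation can then create the correlation that Ref. 1 set aside, and can turn back nearly all trajectories before they reach the target.

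The results concern the exact trajectories in a fixed dimension. We have not estimated the cost of numerical integration or the growth of the constants with $n$. We also leave open whether the opacity in Theorem 5.1 can be achieved with $\delta G^3$ bounded.
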